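\documentclass[10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\CM}{CM}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}
\title{Duality for discrete choice designs via a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Locally $D$-optimal designs for discrete choice experiments solve a nonlinear
problem with one variable per choice set. R\"ottger, Kahle and Schwabe showed
that the dual problem maximizes a Cayley--Menger determinant under sparse
linear constraints. We derive this duality and the accompanying optimality
conditions from the inequality $\log y\le y-1$. The proof uses no Lagrange
multipliers, no separation or equivalence theorem, and no derivative of the
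determinant. For Bradley--Terry paired comparisons, we also give a short proof
that optimal designs with decomposable support are rational in the parameter.
Finally, an example with twenty alternatives disproves the conjecture that the
support is always decomposable.
\end{abstract}
\maketitle

\section{Introduction}
In a discrete choice experiment \citep{McF74}, each respondent sees $k$ out of
$m$ alternatives and picks one. The case $k=2$ is the paired comparison model
of \citet{BT52}. A design prescribes how often each of the $\binom mk$ choice
sets is shown, and it is locally $D$-optimal if it maximizes the determinant
of the information at a given parameter.

The main result of \citet[Proposition~7 and Theorem~8]{RKS22} replaces this
problem by a dual problem in only $\binom m2$ variables,
\begin{equation}\label{eq:dual}
\text{maximize}\quad
\log\det\begin{pmatrix}0&-\one^T\\ \one&-\Gamma/2\end{pmatrix}
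\quad\text{subject to }\ \Gamma\in\mathcal C^m,\ \ A\vec\Gamma\le(m-1)\one,
\end{equation}
and characterizes the optimal designs through its constraints. The notation is
explained in Section~\ref{s:prelim}. Their proof combines the matrix tree
theorem, a gradient formula for the spanning tree polynomial from
\citet{REZ23}, Slater's condition and the Karush--Kuhn--Tucker theorem.

After a linear change of variables, the result is an instance of the
equivalence theorem of \citet{KW60} and the duality of \citet{Sib72} and
\citet{ST73}; see \citet[Chapter~7]{Puk06} for the general theory. More
recently, \citet{DGHL20} gave a short derivation of this duality, again through
Slater's condition, and \citet{LO26} obtained the equivalence theorem for
multinomial logit models from a matrix-valued version of it. The shortest
route that we know, which can be assembled from \citet{Sil80} and
\citet{Todd16}, has two ingredients. An inequality between trace and
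determinant gives weak duality. A computation of the derivative of $\log\det$
then shows that an optimal design yields a dual feasible point.

Our observation is that the first ingredient also does the work of the second.
We apply one inequality (Lemma~\ref{lem:key}) in two ways:
\begin{enumerate}
\item[1.] At a feasible $\Gamma$, it is weak duality.
\item[2.] At the matrix $\Gamma$ of a \emph{perturbed} optimal design, it
gives the dual constraint in the direction of the perturbation.
\end{enumerate}
Compared with the original proof, this removes all four tools listed above.
Compared with the shortest classical route, it removes the differentiation and
needs no lemma in its place. The complete argument is Appendix~\ref{app:main},
and it assumes only linear algebra, continuity and the compactness of the
simplex.

The individual ideas are not new. Lemma~\ref{lem:farris} is classical distance
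geometry \citep{Sch35}, and Lemma~\ref{lem:key} is the usual Fenchel inequality
for $\log\det$. Testing an inequality along a segment and passing to the
endpoint is the device of \citet{Min62} for monotone operators. Our
contribution is to use this device here, which we have not seen done in the
design literature.

Section~\ref{s:BT} treats paired comparisons and is not needed for the main
result. There we reprove the rationality theorem of \citet{RKS22} and disprove
their decomposability conjecture.

\section{Preliminaries}\label{s:prelim}
\subsection{Model}
Fix $2\le k\le m$ and a parameter $\pi\in\RR^m_{>0}$, and put $n=m-1$. Let
$C_1,\dots,C_N$ be the $k$-element subsets of $\{1,\dots,m\}$. When $C_j$ is
shown, $u\in C_j$ is chosen with probability
$p_{ju}=\pi_u/\sum_{i\in C_j}\pi_i$. We set $p_{ju}=0$ for $u\notin C_j$ and
define the $N\times\binom m2$ matrix $A$ by
\[A_{j,uv}=p_{ju}\,p_{jv},\qquad u<v.\]
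This is the matrix $R^{-1}SL$ of \citet{RKS22}.

\subsection{The Farris transform}
For a symmetric $n\times n$ matrix $\Sigma$, let $\Sigma_0$ be the $m\times m$
matrix obtained by appending a zero row and column. The \emph{Farris
transform} of $\Sigma$ is the matrix $\Gamma$ with entries
\begin{equation}\label{eq:farris}
\Gamma_{uv}=(e_u-e_v)^T\Sigma_0(e_u-e_v).
\end{equation}
This is a linear bijection onto the symmetric $m\times m$ matrices with zero
diagonal, with inverse $\Sigma_{uv}=(\Gamma_{um}+\Gamma_{vm}-\Gamma_{uv})/2$.
The cone $\mathcal C^m$ consists of those $\Gamma$ with $x^T\Gamma x<0$ for all
nonzero $x\perp\one$. We write $\vec\Gamma=(\Gamma_{uv})_{u<v}$, and we denote
the bordered Cayley--Menger matrix in \eqref{eq:dual} by $\CM(\Gamma)$.

\begin{lemma}\label{lem:farris}
Let $\Gamma$ be the Farris transform of $\Sigma$. Then $\Gamma\in\mathcal C^m$
if and only if $\Sigma$ is positive definite. Moreover,
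$\det\CM(\Gamma)=\det\Sigma$.
\end{lemma}

\subsection{Design and information matrix}
A \emph{design} is a probability vector $\xi=(w_1,\dots,w_N)$. Its information
matrix for $\log\pi$ is the graph Laplacian
\begin{equation}\label{eq:info}
M(\xi)=\sum_{u<v}(A^T\xi)_{uv}\,(e_u-e_v)(e_u-e_v)^T.
\end{equation}
Fixing $\pi_m$ for identifiability deletes the last row and column and leaves
a positive semidefinite matrix $M^{(m)}(\xi)$. We call $\xi$ \emph{regular} if
this matrix is invertible. In that case $\Gamma(\xi)\in\mathcal C^m$ denotes
the Farris transform of $M^{(m)}(\xi)^{-1}$. The uniform design is regular,
since all its coefficients in \eqref{eq:info} are positive.

\subsection{Optimal designs}
Put $\phi(\xi)=\log\det M^{(m)}(\xi)$, where $\log0=-\infty$. A design is
(locally) \emph{$D$-optimal} if it solves
\begin{equation}\label{eq:primal}
\text{minimize}\quad-\phi(\xi)\quad\text{over all designs }\xi.
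\end{equation}
The determinant is continuous on the compact simplex and positive at the
uniform design. Hence $D$-optimal designs exist and are regular.
\citet{RKS22} expand the same determinant as a sum over spanning trees, but we
do not need this expansion.

\section{Optimal designs for discrete choice models}\label{s:main}
For $\Gamma\in\mathcal C^m$ put
\[\psi(\Gamma)=\log\det\CM(\Gamma),\qquad s(\Gamma)=A\vec\Gamma-n\one.\]
Thus \eqref{eq:dual} maximizes $\psi$ over the \emph{feasible} matrices, those
$\Gamma\in\mathcal C^m$ with $s(\Gamma)\le0$. The following inequality links
the two problems.

\begin{lemma}\label{lem:key}
For every design $\xi$ and every $\Gamma\in\mathcal C^m$, feasible or not,
\[\phi(\xi)+\psi(\Gamma)\le\langle\xi,s(\Gamma)\rangle.\]
Equality holds if and only if $\xi$ is regular and $\Gamma=\Gamma(\xi)$, and
then both sides are zero.
\end{lemma}

From it we obtain both parts of the main result of \citet{RKS22}.

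\begin{prop}\label{prop:dual}
Problem \eqref{eq:dual} is dual to \eqref{eq:primal}: both optima are attained
and their values agree. The solution $\Gamma^*$ of \eqref{eq:dual} is unique,
and the $D$-optimal designs are exactly the regular designs $\xi$ with
$\Gamma(\xi)=\Gamma^*$.
\end{prop}

In particular, it makes no difference whether \eqref{eq:dual} is taken over
all feasible matrices or only over those of the form $\Gamma(\xi)$.

\begin{theorem}\label{thm:main}
A vector $\xi^*\in\RR^N$ is a $D$-optimal design if and only if
\begin{enumerate}
\item[(i)] $\xi^*$ is a design and is regular, so that $\Gamma(\xi^*)$ is
defined,
\item[(ii)] $A\vec\Gamma(\xi^*)\le(m-1)\one$, and
\item[(iii)] $\langle A\vec\Gamma(\xi^*)-(m-1)\one,\xi^*\rangle=0$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:key}, condition (iii) already follows from (i). Together with
(ii), it says that the $j$-th constraint is tight whenever $w_j^*>0$. The proofs
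are in Appendix~\ref{app:main}. For comparison with the original formulation,
Appendix~\ref{app:lagrange} identifies \eqref{eq:dual} with a Lagrange dual.

\section{Bradley--Terry paired comparison model}\label{s:BT}
Let $k=2$ and index the design weights by pairs. Then $A$ is diagonal with
entries $\lambda_{uv}=\pi_u\pi_v/(\pi_u+\pi_v)^2$, and
$w_{uv}=-M_{uv}(\xi)/\lambda_{uv}$. So $\Gamma(\xi)$ determines $\xi$, and the
$D$-optimal design $\xi^*$ is unique by Proposition~\ref{prop:dual}. Put
$\overline\Gamma_{uv}=n/\lambda_{uv}$ for $u\ne v$ and $\overline\Gamma_{uu}=0$.
Theorem~\ref{thm:main} gives $\Gamma(\xi^*)\le\overline\Gamma$, with equality
on the edges of the \emph{support graph} $G=\{uv:w^*_{uv}>0\}$.

A graph is \emph{decomposable} if it has no chordless cycle of length at least
four. If such a graph has at least two vertices, then it has two vertices
whose neighborhoods are cliques \citep{Dir61}. Removing such vertices one at a
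time, and never $m$, we can relabel $1,\dots,n$ so that every
\[K_v=\{v\}\cup\{u>v:uv\in G\},\qquad v<m,\]
is a clique. The rationality theorem of \citet[Section~4]{RKS22} then has the
following explicit form.

\begin{theorem}\label{thm:decomposable}
Let $G$ be decomposable and labeled in this way. For each $v<m$, the system
\begin{equation}\label{eq:system}
\CM(\overline\Gamma_{K_v})\begin{pmatrix}c_v\\x_v\end{pmatrix}
=\begin{pmatrix}0\\e_v\end{pmatrix},\qquad c_v\in\RR,\ x_v\in\RR^{K_v},
\end{equation}
has a unique solution, where $\overline\Gamma_{K_v}$ is the principal submatrix
on $K_v$. With $x_v$ extended by zeros,
\begin{equation}\label{eq:factor}
M(\xi^*)=\sum_{v<m}\frac{x_vx_v^T}{x_v(v)}.
\end{equation}
Hence $\xi^*$ is a rational function of $\pi$ on the set of parameters with
support graph $G$.
\end{theorem}

The original proof invokes conditionally negative definite matrix completion.
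For that theory see \citet{HES22}, and for closed formulas see
\citet{ACGR26}. Our proof in Appendix~\ref{app:decomposable} adapts the
familiar Cholesky factorization without fill-in \citep{Rose70,VA15}.

On the basis of simulations, \citet[Section~4]{RKS22} conjectured that $G$ is
always decomposable. Theorem~\ref{thm:main} certifies a counterexample, which
we verify by hand in Appendix~\ref{app:example}.

\begin{prop}\label{prop:example}
Split $m=20$ alternatives into groups $V_1,V_2,V_3$ of sizes $9,2,9$, on which
$\pi$ takes the values $9,21,49$. The $D$-optimal design is
\[w^*_{uv}=\begin{cases}
167/16074,&u,v\in V_1\text{ or }u,v\in V_3,\\
25/3572,&\text{exactly one of }u,v\text{ lies in }V_2,\\
0,&\text{otherwise.}\end{cases}\]
Its support graph is not decomposable, and it is the same for all parameters
near $\pi$.
\end{prop}

We do not claim that twenty alternatives are needed for such an example.

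\appendix

\section{Proof of Proposition~\ref{prop:dual} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:farris}]
Let $\sigma\in\RR^m$ be half the diagonal of $\Sigma_0$. Then
\eqref{eq:farris} reads
\begin{equation}\label{eq:shift}
-\Gamma/2=\Sigma_0-\sigma\one^T-\one\sigma^T.
\end{equation}
For $x\perp\one$ this gives $-x^T\Gamma x/2=x^T\Sigma_0x$. The first $n$
coordinates of such an $x$ are arbitrary and determine it, which proves the
first claim. In $\CM(\Gamma)$, adding multiples of the border row and column to
the others removes the last two terms of \eqref{eq:shift}. The result is the
direct sum of $\Sigma$ and the block
$\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ in the first and
last index, so its determinant is $\det\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\Gamma$ be the Farris transform of $\Sigma$, and let $y_1,\dots,y_n\ge0$
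be the eigenvalues of the symmetric matrix
$\Sigma^{1/2}M^{(m)}(\xi)\Sigma^{1/2}$. By Lemma~\ref{lem:farris},
\eqref{eq:farris} and \eqref{eq:info},
\[\phi(\xi)+\psi(\Gamma)=\sum_i\log y_i,\qquad
\langle\xi,s(\Gamma)\rangle=\tr(M(\xi)\Sigma_0)-n=\sum_i(y_i-1).\]
Now use $\log y\le y-1$. Equality holds exactly when all $y_i=1$, that is, when
$M^{(m)}(\xi)=\Sigma^{-1}$, and then both sums vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual} and Theorem~\ref{thm:main}]
For every design $\xi$ and every feasible $\Gamma$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:weak}
\psi(\Gamma)\le-\phi(\xi),\quad\text{with equality if and only if $\xi$ is
regular and }\Gamma=\Gamma(\xi).
\end{equation}
If $\xi^*$ satisfies (i) and (ii), we may take $\Gamma=\Gamma(\xi^*)$. This
yields $-\phi(\xi^*)\le-\phi(\xi)$ for all $\xi$, so $\xi^*$ is $D$-optimal.

Conversely, let $\xi^*$ be $D$-optimal. Then (i) holds, and (iii) follows from
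Lemma~\ref{lem:key}. Fix $j$ and $0<t<1$, and put $\xi_t=(1-t)\xi^*+te_j$. This
design is regular, because $M^{(m)}(\xi_t)\succeq(1-t)M^{(m)}(\xi^*)$. Write
$s=s(\Gamma(\xi_t))$. Lemma~\ref{lem:key} with the matrix $\Gamma(\xi_t)$,
applied first to $\xi_t$ and then to $\xi^*$, gives
\[(1-t)\langle\xi^*,s\rangle+t\,s_j=0,\qquad
\langle\xi^*,s\rangle\ge\phi(\xi^*)-\phi(\xi_t)\ge0.\]
Hence $s_j\le0$. As $t\to0$ we have $\Gamma(\xi_t)\to\Gamma(\xi^*)$, and (ii)
follows. This proves the theorem.

A $D$-optimal design $\xi^*$ exists, and $\Gamma(\xi^*)$ is feasible by (ii).
So equality occurs in \eqref{eq:weak}, and the two optimal values agree. A
design $\xi$ and a feasible $\Gamma$ are therefore both optimal exactly when
equality holds in \eqref{eq:weak}, that is, when $\Gamma=\Gamma(\xi)$. This
proves the proposition.
\end{proof}

\section{Connection with Lagrange duality}\label{app:lagrange}
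Regard $\Theta=M^{(m)}(\xi)$ as a separate positive definite variable in
\eqref{eq:primal}, and attach to this equation a symmetric multiplier $\Sigma$
with Farris transform $\Gamma$. The Lagrange dual function is
\[g(\Gamma)=\inf_{\Theta\succ0}\bigl(\tr(\Theta\Sigma)-\log\det\Theta\bigr)
-\max_j(A\vec\Gamma)_j.\]
If $x^T\Sigma x\le0$ for some $x\ne0$, then $\Theta=I+rxx^T$ with $r\to\infty$
shows that $g(\Gamma)=-\infty$. Otherwise $\Gamma\in\mathcal C^m$, and the
infimum is $n+\psi(\Gamma)$ by the proof of Lemma~\ref{lem:key}. Write
$\Gamma=c\Gamma'$ with $c>0$ and $\max_j(A\vec\Gamma')_j=n$. Then
$g(\Gamma)=\psi(\Gamma')+n(\log c+1-c)$, which is largest at $c=1$. Since
$\psi$ increases along rays, maximizing $g$ is the problem \eqref{eq:dual}.

\section{Proof of Theorem~\ref{thm:decomposable}}\label{app:decomposable}
\begin{proof}
Write $M=M(\xi^*)$, $\Sigma=(M^{(m)})^{-1}$ and $\Gamma=\Gamma(\xi^*)$.
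Rescaling the columns of the Cholesky factor gives $M^{(m)}=XD^{-1}X^T$, where
$X$ is lower triangular with positive diagonal part $D$. Define $x_v\in\RR^m$
as the $v$-th column of $X$, extended to have sum zero. Then \eqref{eq:factor}
holds, as both sides are symmetric with zero row sums and have the same
leading $n\times n$ block. In particular,
\[x_v(u)=M_{uv}-\sum_{i<v}\frac{x_i(u)\,x_i(v)}{x_i(i)},\qquad u>v.\]
If $uv\notin G$, then $M_{uv}=0$ and no clique $K_i$ contains both $u$ and $v$.
By induction on $v$, the vector $x_v$ is supported on $K_v$. It is nonzero with
sum zero, so $|K_v|\ge2$.

The matrix $\Sigma X=X^{-T}D$ is upper triangular with unit diagonal. Thus
$\Sigma_0x_v$ agrees with $e_v$ in all coordinates $u\ge v$, and hence on
$K_v$. By \eqref{eq:shift}, we have $\Sigma_0x_v=c_v\one-\Gamma x_v/2$ with
$c_v=\sigma^Tx_v$. Since $K_v$ is a clique of $G$, we have
$\Gamma_{K_v}=\overline\Gamma_{K_v}$, so $(c_v,x_v)$ solves \eqref{eq:system}.
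Finally, $\Gamma_{K_v}\in\mathcal C^{|K_v|}$, so the system is nonsingular by
Lemma~\ref{lem:farris}. Its solution is rational in $\pi$ by Cramer's rule.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
\begin{proof}
The stated weights form a design $\xi$, because
\[72\cdot\frac{167}{16074}+36\cdot\frac{25}{3572}
=\frac{668}{893}+\frac{225}{893}=1.\]
The Laplacian $19M(\xi)$ has edge weights $a=167/3384$ inside $V_1$ and $V_3$,
and $q=21/752$ between $V_2$ and $V_1\cup V_3$. It acts by scalars on the
following orthogonal subspaces, which span $\one^\perp$.
\begin{center}
\begin{tabular}{llc}
\hline
&subspace&eigenvalue\\ \hline
$E_1$&zero on $V_2$, sum zero on each of $V_1,V_3$&$9a+2q=1/2$\\
$E_2$&supported on $V_2$, sum zero&$18q$\\
$E_3$&multiples of $\one_{V_1}-\one_{V_3}$&$2q$\\
$E_4$&multiples of $\one_{V_1}-9\cdot\one_{V_2}+\one_{V_3}$&$20q$\\ \hline
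\end{tabular}
\end{center}
In particular, $\xi$ is regular. If $M(\xi)y=e_u-e_v$, then
$y-y_m\one=\Sigma_0(e_u-e_v)$ for $\Sigma=M^{(m)}(\xi)^{-1}$, and so
$\Gamma_{uv}(\xi)=y_u-y_v$. Therefore $\Gamma_{uv}(\xi)/19$ is the sum of the
squared lengths of the projections of $e_u-e_v$ onto the $E_i$, each divided by
its eigenvalue. The next table lists these squared lengths and the results.
\begin{center}
\begin{tabular}{lcccccc}
\hline
pair $uv$&$E_1$&$E_2$&$E_3$&$E_4$&$\Gamma_{uv}(\xi)/19$&$1/\lambda_{uv}$\\ \hline
inside $V_1$ or $V_3$&$2$&$0$&$0$&$0$&$4$&$4$\\
$V_2$ to $V_1\cup V_3$&$8/9$&$1/2$&$1/18$&$5/9$&$100/21$&$100/21$\\
inside $V_2$&$0$&$2$&$0$&$0$&$752/189$&$4$\\
$V_1$ to $V_3$&$16/9$&$0$&$2/9$&$0$&$1424/189$&$3364/441$\\ \hline
\end{tabular}
\end{center}
Thus $\Gamma(\xi)\le\overline\Gamma$, strictly in the last two rows, and $\xi$
is $D$-optimal by Theorem~\ref{thm:main}. The two vertices of $V_2$, together
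with one vertex each from $V_1$ and $V_3$, form a chordless $4$-cycle.

The optimal design is the unique maximizer of a determinant that is jointly
continuous in $(\xi,\pi)$, and the simplex is compact. So it depends
continuously on $\pi$. Near the given parameter, the positive weights stay
positive and the strict inequalities stay strict. By Theorem~\ref{thm:main},
the latter force the remaining weights to stay zero.
\end{proof}

\end{document}
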